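\documentclass[a4paper,12pt]{scrartcl}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setkomafont{title}{\rmfamily\bfseries}
\setkomafont{disposition}{\rmfamily\bfseries}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\toP}{\stackrel{\mathbb{P}}{\to}}

\begin{document}

\title{\Large Minimax Recovery of the Latent Extremes of an Elliptical Sample:\\
Application to Extreme Quantile Region Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:}
Tail inference for an elliptical distribution is based on its generating
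variates, which cannot be computed when location and scatter are unknown. We
determine how accurately their order statistics can be recovered. In each fixed
dimension $d\ge2$, we construct one affine equivariant estimator of location and
scatter that reproduces the $k$ largest order statistics to within
$\OP(k^{1/4}\sqrt{\ln(ek)})$ ranks, simultaneously for all $k$. The generating
variates may be arbitrary positive random variables that are independent of the
uniformly distributed directions. For every sufficiently large $k$, the rate is
minimax optimal, including the logarithm. It is smaller than the sampling
fluctuation $\sqrt k$. As an application, for i.i.d.\ data under the usual
second-order conditions, the resulting moment estimator is asymptotically
equivalent to the one based on the true generating variates, for every extreme
value index.

\smallskip
\noindent\textbf{Keywords:} Approximation error, Elliptical distribution,
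Minimax rate, Moment estimator, Tail empirical process

\noindent\textbf{AMS subject classification:} 62G32, 62H12, 62G30, 62C20

\section{Introduction}
\label{sec:intro}

An elliptical random vector has the form $X=\mu+R\,\Sigma^{1/2}S$, where $S$ is
uniform on the unit sphere of $\R^d$. Its extremes are governed by the scalar
$R$, the generating variate; see \cite{hult2002}. If $\mu$ and $\Sigma$ were
known, one would compute $R_1,\ldots,R_n$ from the sample and apply univariate
extreme value theory to the $k$ largest of them. In practice one has only the
Mahalanobis distances $\hat R_1,\ldots,\hat R_n$ obtained from estimates of
$\mu$ and $\Sigma$. The basic question is how much is lost by this substitution.

Earlier answers depend on the tail of $R$. In \cite{dominicy2017}, the Hill
estimator was applied to Mahalanobis distances, and in \cite{heikkila2019} it
was shown that $\sqrt n$-consistent estimation of $\mu$ and $\Sigma$ does not
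change its limit law when the extreme value index $\gamma$ is positive. Extreme
quantile regions were treated in the same setting in \cite{pere2024}, and
related perturbation bounds for latent variables were given in
\cite{virta2024}. Our starting point is the work of Pere, Ilmonen and Viitasaari
\cite{pere2025}. They bound the effect of observation errors on the moment
estimator in terms of the largest relative error. Under second-order conditions,
they deduce that $\sqrt n$-consistent estimators are sufficient if
$\gamma>-1/2$, and they point out that the argument stops at this value. For
shorter tails, a displacement of size $n^{-1/2}$ can exceed the whole range of
the $k$ largest generating variates.

In this article, we ask how well the upper order statistics themselves can be
recovered when nothing is assumed about their distribution. We measure the error
in ranks. The benchmark is $\sqrt k$, the standard deviation of the number of
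exceedances over a threshold with $k$ expected exceedances. A rank error of
smaller order is invisible in the tail empirical process.

Our main result, Theorem~\ref{thm:main}, gives for each fixed $d\ge2$ a single
estimator whose rank error among the $k$ largest values is
$\OP(k^{1/4}\sqrt{\ln(ek)})$. The bound is nonasymptotic, holds for all $k\le n$
at once, and is uniform over all positive values of $R_1,\ldots,R_n$. Thus it
requires no density, moments or domain of attraction, and no independence among
the generating variates. Theorem~\ref{thm:lower} shows that no estimator has a
smaller worst-case error, up to a constant, once $k$ is large. It also shows
that the condition $d\ge2$ is needed. Theorem~\ref{thm:evt} applies the bound to
the moment estimator and to extreme quantile regions. It keeps the usual
univariate second-order and extrapolation conditions, but allows every
$\gamma\in\R$. The results concern statistical accuracy under exact ellipticity,
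and we do not provide a practical algorithm for the estimator.

Several ingredients have precedents. Estimating a center by minimizing empirical
asymmetry goes back to \cite{schuster1973}, and empirical process tests of
ellipticity were developed in \cite{koltchinskii2000}. In \cite{compton2025}, a
univariate center is estimated by comparing the counts of all pairs of mirrored
intervals on the scale of their standard deviations. Our criterion is a
multivariate relative of that test. In \cite{wang2026}, logarithmic losses in
univariate location estimation are removed by data-dependent weights on dyadic
quantile levels, and we use weights for the same purpose. The adaptive
guarantees of these two papers require shape constraints on the density. For
normal samples, the empirical process of estimated Mahalanobis distances was
studied in \cite{koziol1982}.

The step that, to our knowledge, is new replaces the Taylor expansion of the
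radial distribution by a geometric argument. If a candidate for $(\mu,\Sigma)$
fits the sample, then the sample is nearly invariant under two groups, the
symmetries of the true ellipsoids and those of the candidate ellipsoids. We pass
from a true ellipsoid to the candidate ellipsoid of the same volume in $d$
steps. At each step, a product of boundedly many elements of the two groups maps
the region that is lost exactly onto the region that is gained. Each region
holds at most of the order of $\sqrt k$ points, and the two counts cancel up to
their own fluctuations.

Section~\ref{sec:prelim} fixes the model and the loss. Section~\ref{sec:main}
defines the estimator and states the upper and lower bounds, and
Section~\ref{sec:evt} contains the application. All proofs are in the Appendix.

\section{Notations and Preliminaries}
\label{sec:prelim}

We write $\|x\|$ for the Euclidean norm,
$\|x\|_V=(x^\intercal V^{-1}x)^{1/2}$, and $\mathrm O(d)$ for the orthogonal
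group. Let $\Theta$ be the set of pairs $\theta=(h,V)$, where $h\in\R^d$ and $V$
is a symmetric positive definite matrix with $\det V=1$. We observe
\begin{equation}\label{eq:model}
X_i=\mu+R_i\,\Sigma^{1/2}S_i,\qquad i=1,\ldots,n,
\end{equation}
where $n>d$ and $\theta_0=(\mu,\Sigma)\in\Theta$. The directions $S_i$ are
i.i.d.\ and uniform on the unit sphere. The vector
$\bm R=(R_1,\ldots,R_n)\in(0,\infty)^n$ is independent of the directions and is
otherwise arbitrary. In particular, it may be deterministic and contain ties.

For $\bm Y\in[0,\infty)^n$, let $Y_{1,n}\le\cdots\le Y_{n,n}$ be its order
statistics and let $N_{\bm Y}(r)=\#\{i:Y_i\ge r\}$. The \emph{rank error at
level} $k\ge1$ is the pseudometric
\begin{equation*}
\Delta_k(\bm Y,\bm Y')=\sup_{r>0}
\left|N_{\bm Y}(r)\wedge k-N_{\bm Y'}(r)\wedge k\right|.
\end{equation*}
For an integer $k\le n$, this is $k$ times the Kolmogorov distance between the
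empirical distributions of the $k$ largest entries of the two vectors. If
$\Delta_k(\bm Y,\bm Y')\le m$ for an integer $m$, then evaluating the counts at
$Y_{n-j-m,n}$ and at $Y'_{n-j,n}$ gives
\begin{equation}\label{eq:interlace}
Y_{n-j-m,n}\le Y'_{n-j,n}\le Y_{n-j+m,n},\qquad m\le j<k-m.
\end{equation}

The following notions from \cite{dehaan2006} are needed only for the
application. For a distribution function $F$, let $U(t)=F^\leftarrow(1-1/t)$. We
write $U\in2ERV_{\gamma,\rho}$, with $\gamma\in\R$ and $\rho\le0$, if there are
a positive function $a$ and a function $A\to0$ of constant sign such that, as
$t\to\infty$,
\begin{equation}\label{eq:2erv}
\frac{U(tx)-U(t)}{a(t)}=\frac{x^\gamma-1}{\gamma}
+A(t)\left(\int_1^xs^{\gamma-1}\int_1^su^{\rho-1}\,\mathrm du\,\mathrm ds
+o(1)\right),\qquad x>0.
\end{equation}
Here $(x^\gamma-1)/\gamma$ means $\ln x$ if $\gamma=0$. The convergence is
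locally uniform in $x$, and $a$ and $|A|$ are regularly varying with indices
$\gamma$ and $\rho$. If $\rho<0$, then $t^{-\gamma}a(t)$ has a finite positive
limit. See \cite[Sections 2.3 and B.3]{dehaan2006}.

The moment estimators \cite{dekkers1989,dehaan2006} of $\gamma$, $a(n/k)$ and
$U(1/p)$ are the following functions of a sample $\bm Y$:
\begin{gather*}
M^{(l)}=\frac1k\sum_{j=0}^{k-1}\left(\ln\frac{Y_{n-j,n}}{Y_{n-k,n}}\right)^l,
\qquad
\hat\gamma_-=1-\frac12\left(1-\frac{(M^{(1)})^2}{M^{(2)}}\right)^{-1},
\qquad \hat\gamma_M=M^{(1)}+\hat\gamma_-,\\
\hat\sigma_M=Y_{n-k,n}M^{(1)}(1-\hat\gamma_-),\qquad
\hat x_p=Y_{n-k,n}+\hat\sigma_M\frac{d_n^{\hat\gamma_M}-1}{\hat\gamma_M},
\qquad d_n=\frac{k}{np}.
\end{gather*}
We also put $q_\gamma(t)=\int_1^ts^{\gamma-1}\ln s\,\mathrm ds$,
$\gamma_+=\gamma\vee0$ and $\gamma_-=\gamma\wedge0$.

\section{Main Results}
\label{sec:main}

\subsection{Construction of the Estimator}

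Let $\nu(B)=\#\{i:X_i\in B\}$. For $\theta=(h,V)\in\Theta$, define
\begin{gather*}
T_\theta(r)=\{x:\|x-h\|_V\ge r\},\qquad N_\theta(r)=\nu(T_\theta(r)),\\
G_\theta=\left\{x\mapsto h+V^{1/2}OV^{-1/2}(x-h):O\in\mathrm O(d)\right\}.
\end{gather*}
Let $\cB$ be the class of intersections of three sets, each of the form
$\{q\ge0\}$ or $\{q>0\}$ for a polynomial $q$ of degree at most two. This class
is invariant under invertible affine maps. The \emph{level} of $B\in\cB$ is
\begin{equation*}
\ell_\theta(B)=1+N_\theta\Big(\inf_{x\in B}\|x-h\|_V\Big),
\qquad \ell_\theta(\emptyset)=1.
\end{equation*}
For $j\in\{0,\ldots,\lceil\log_2n\rceil\}$, $t\ge0$ and $k\ge1$, let
\begin{equation*}
b_j(k)=e+\min\left\{\ln k,\left|\ln(k/2^j)\right|\right\},\qquad
w_j(t,k)=\sqrt{t\ln\left(e+\frac{kb_j(k)}{t}\right)}+\ln(ek),
\end{equation*}
where the square root is zero at $t=0$. We measure the asymmetry of the sample
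about $\theta$ by
\begin{equation*}
D_j(\theta)=\sup_{B\in\cB,\ g\in G_\theta}
\frac{|\nu(gB)-\nu(B)|}{w_j(\nu(B),\ell_\theta(B))}.
\end{equation*}
Each $D_j$ examines all levels, but it is slightly stricter near level $2^j$.

We combine these criteria with weights that favor the levels at which the radii
are most tightly packed. For $\bm Y\in[0,\infty)^n$ and $\delta\ge0$, consider
the $2^j\wedge n$ largest entries of $\bm Y$. Let $s_j^{(1)}(\delta;\bm Y)$ be
$2^{-j/2}$ times the maximal number of them in an interval $[r,r+\delta]$ with
$r>0$. Define $s_j^{(2)}(\delta;\bm Y)$ in the same way with the intervals
$[r,(1+\delta)r]$. These are nondecreasing, right-continuous step functions of
$\delta$. For $m\in\{1,2,\ldots\}$ and $\iota\in\{1,2\}$, let
$z^{m,\iota}(\delta;\bm Y)$ be the vector with coordinates
\begin{equation*}
z_j^{m,\iota}(\delta;\bm Y)=\left(s_j^{(\iota)}(\delta;\bm Y)-2^m\right)\vee0,
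\end{equation*}
and let $|\cdot|_1$ denote the sum of the coordinates.

\begin{definition}\label{def:est}
Let $\tilde\theta=(\tilde\mu,\tilde\Sigma)$ minimize $D_0$ over $\Theta$, and
put $\tilde R_i=\|X_i-\tilde\mu\|_{\tilde\Sigma}$. Set
\begin{equation*}
\delta_{m,\iota}=\min\left\{\delta\ge0:
|z^{m,\iota}(\delta;\tilde{\bm R})|_1\ge1\right\},\qquad
\pi^{m,\iota}=\frac{z^{m,\iota}(\delta_{m,\iota};\tilde{\bm R})}
{|z^{m,\iota}(\delta_{m,\iota};\tilde{\bm R})|_1},
\end{equation*}
with $\delta_{m,\iota}=\infty$ and $\pi^{m,\iota}=0$ if there is no such
$\delta$. The estimator $\hat\theta=(\hat\mu,\hat\Sigma)$ is a minimizer over
$\Theta$ of
\begin{equation}\label{eq:criterion}
D_0(\theta)+\sum_{m,\iota,j}m^{-2}\pi_j^{m,\iota}D_j(\theta),
\end{equation}
and $\hat R_i=\|X_i-\hat\mu\|_{\hat\Sigma}$.
\end{definition}

\begin{remark}
Both criteria take finitely many values, so minimizers exist. Their level sets
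are semialgebraic in the data and $\theta$, so the minimizers can be chosen
semialgebraically, and hence measurably \cite[Chapter 6]{dries1998}. An
invertible map $x\mapsto Lx+v$ of the data sends $(h,V)$ to
$(Lh+v,|\det L|^{-2/d}LVL^\intercal)$ and multiplies all distances by
$|\det L|^{1/d}$. It leaves the $D_j$ and the weights unchanged. We therefore
obtain an affine equivariant estimator by making the choices in the coordinates
in which $X_1,\ldots,X_{d+1}$ are the vertices of the standard simplex. For
$d\ge2$, these coordinates exist almost surely. Our results hold for every
choice of the minimizers.
\end{remark}

\subsection{Upper and Lower Bounds}

Let $\kappa\ge1$ be the square root of the ratio of the largest and the smallest
eigenvalue of $\Sigma^{-1}\hat\Sigma$. Thus $\kappa=1$ if and only if
$\hat\Sigma=\Sigma$.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $\varepsilon\in(0,1)$. There is a constant $C$, depending only
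on $d$ and $\varepsilon$, such that in every model \eqref{eq:model} the
following statements hold simultaneously with probability at least
$1-\varepsilon$.
\begin{enumerate}
\item For every $k\in\{1,\ldots,n\}$,
\begin{equation*}
\Delta_k(\hat{\bm R},\bm R)\le Ck^{1/4}\sqrt{\ln(ek)}.
\end{equation*}
\item For every $r>0$, with $k=1+N_{\bm R}(r)$,
\begin{equation*}
\nu\left(T_{\hat\theta}(r)\,\triangle\,T_{\theta_0}(r)\right)\le C\sqrt k
\qquad\text{and}\qquad
|N_{\hat{\bm R}}(r)-N_{\bm R}(r)|\le Ck^{1/4}\sqrt{\ln(ek)}.
\end{equation*}
\item For every integer $k$ with $C\le k<n/2$,
\begin{equation*}
\|\hat\mu-\mu\|_\Sigma+(\kappa-1)R_{n-2k,n}
\le C\,\frac{R_{n-k,n}-R_{n-2k,n}}{\sqrt k}.
\end{equation*}
\end{enumerate}
\end{theorem}

The next theorem applies to all estimators of $\bm R$, whether or not they are
of plug-in form.

\begin{theorem}\label{thm:lower}
For every $d\ge1$ there are $c>0$ and $k_*$ with the following property. Let
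$k_*\le k\le n$, and let $\check{\bm R}\in[0,\infty)^n$ be any measurable
function of $X_1,\ldots,X_n$. Then there is a model \eqref{eq:model} with
$\Sigma=I$ and i.i.d.\ absolutely continuous generating variates in which, with
probability at least $1/3$,
\begin{equation*}
\Delta_k(\check{\bm R},\bm R)\ge
\begin{cases}
c\,k^{1/4}\sqrt{\ln(ek)},& d\ge2,\\
c\sqrt k,& d=1.
\end{cases}
\end{equation*}
\end{theorem}

Thus, for $d\ge2$, the worst-case rate in Theorem~\ref{thm:main} cannot be
improved even by an estimator that knows $\Sigma$ and is designed for one value
of $k$.

\begin{remark}
Let $d\ge2$, $k=k_n\to\infty$ and $0\le\eta<1/2$. Part 2 of
Theorem~\ref{thm:main} gives, along any sequence of models \eqref{eq:model},
\begin{equation*}
\sup_{r:\,N_{\bm R}(r)\le k}
\left(\frac{1+N_{\bm R}(r)}{k}\right)^{-\eta}
\frac{|N_{\hat{\bm R}}(r)-N_{\bm R}(r)|}{\sqrt k}\toP0.
\end{equation*}
Hence the weighted tail empirical processes of $\hat{\bm R}$ and $\bm R$ are
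asymptotically equivalent, also for serially dependent or nonstationary
generating variates. For $k=n$, Part 1 says that the two empirical distribution
functions differ by $\OP(n^{-3/4}\sqrt{\ln n})$, uniformly over the model. This
is the Bahadur--Kiefer rate, which is familiar from the quantile processes of
smooth distributions \cite{kiefer1970}.
\end{remark}

\begin{remark}
Part 3 shows that the estimator adapts to short tails. Suppose that the $R_i$
are i.i.d.\ and that \eqref{eq:2erv} holds with $\gamma<0$. Taking $k$ fixed
gives $\|\hat\mu-\mu\|_\Sigma+\kappa-1=\OP(a(n))$, which is $\oP(n^{-1/2})$ if
$\gamma<-1/2$. For an intermediate $k$ and any $\gamma$, Part 3 corresponds to
$z_n=k^{-1/2}$ in the notation of \cite{pere2025}. This just misses the
condition $\sqrt kz_n\to0$ used there. The cancellation in Part 1 closes the
gap.
\end{remark}

\section{Extreme Quantile Region Estimation for All Extreme Value Indices}
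\label{sec:evt}

In this section the $R_i$ are i.i.d.\ with tail quantile function $U$. Following
\cite{pere2024,pere2025}, we consider the region
\begin{equation*}
Q_p=\{x:\|x-\mu\|_\Sigma\ge U(1/p)\}
\quad\text{and its estimator}\quad
\hat Q_p=\{x:\|x-\hat\mu\|_{\hat\Sigma}\ge\hat x_p(\hat{\bm R})\}.
\end{equation*}
Below, $X$ is a new observation from the same distribution, and probabilities
involving $X$ are conditional on the sample. We use the following assumptions on
$k=k_n$, $p=p_n$ and $U$.
\begin{enumerate}[label={(A\arabic*)}]
\item\label{A1} $k\to\infty$ and $k/n\to0$.
\item\label{A2} $U\in2ERV_{\gamma,\rho}$ with $\gamma\in\R$ and $\rho\le0$, and
$\sqrt kA(n/k)=O(1)$.
\item\label{A3} $\rho<0$, $np=o(k)$ and
$v_n:=q_\gamma(d_n)/(d_n^\gamma\sqrt k)\to0$.
\item\label{A4} $\hat\gamma_M(\bm R)-\gamma=\OP(k^{-1/2})$ and
$\hat x_p(\bm R)-U(1/p)=\OP\big(a(n/k)q_\gamma(d_n)k^{-1/2}\big)$.
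\end{enumerate}
All four concern only the univariate problem in which $\bm R$ is observed.

\begin{theorem}\label{thm:evt}
Let $d\ge2$, and let $\hat\mu$, $\hat\Sigma$ and $\hat{\bm R}$ be as in
Definition~\ref{def:est}. Under \ref{A1} and \ref{A2},
\begin{equation}\label{eq:equiv}
\sqrt k\left(\hat\gamma_M(\hat{\bm R})-\hat\gamma_M(\bm R),\
\frac{\hat\sigma_M(\hat{\bm R})-\hat\sigma_M(\bm R)}{a(n/k)},\
\frac{\hat R_{n-k,n}-R_{n-k,n}}{a(n/k)}\right)\toP0.
\end{equation}
If \ref{A3} and \ref{A4} hold as well, then
\begin{equation}\label{eq:region}
\sqrt k\,\frac{\hat x_p(\hat{\bm R})-\hat x_p(\bm R)}{a(n/k)q_\gamma(d_n)}\toP0
\qquad\text{and}\qquad
\frac{\Prob(X\in\hat Q_p\triangle Q_p)}{p}=\OP(v_n).
\end{equation}
\end{theorem}

\begin{remark}
Given the other assumptions, \ref{A4} holds if $\gamma\ne\rho$ and the usual
bias condition for $\ln U$ is satisfied; see \cite[Theorems 3.5.4 and
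4.3.1]{dehaan2006}. Both conditions are assumed in \cite[Theorem 2]{pere2025}.
That theorem gives consistency of the region for arbitrary $\sqrt n$-consistent
estimators of location and scatter, and it also requires $\gamma>-1/2$ and
$\sqrt{k/n}\,(d_n^\gamma-1)/\gamma=O(1)$. With the estimator of
Definition~\ref{def:est}, these two requirements disappear. The univariate limit
on extrapolation remains: for $\gamma\le-1/2$, the condition $v_n\to0$ forces
$np\to\infty$. It plays no role in \eqref{eq:equiv}.
\end{remark}

\begin{thebibliography}{99}

\bibitem{alexander1987} K.~S. Alexander. Rates of growth and sample moduli for
weighted empirical processes indexed by sets. \emph{Probability Theory and
Related Fields}, 75:379--423, 1987.

\bibitem{compton2025} S.~Compton and G.~Valiant. Attainability of two-point
testing rates for finite-sample location estimation. arXiv:2502.05730, 2025.

\bibitem{dehaan2006} L.~de~Haan and A.~Ferreira. \emph{Extreme Value Theory: An
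Introduction}. Springer, New York, 2006.

\bibitem{dekkers1989} A.~L.~M. Dekkers, J.~H.~J. Einmahl, and L.~de~Haan. A
moment estimator for the index of an extreme-value distribution. \emph{The
Annals of Statistics}, 17:1833--1855, 1989.

\bibitem{dominicy2017} Y.~Dominicy, P.~Ilmonen, and D.~Veredas. Multivariate
Hill estimators. \emph{International Statistical Review}, 85:108--142, 2017.

\bibitem{gine2006} E.~Gin\'e and V.~Koltchinskii. Concentration inequalities and
asymptotic results for ratio type empirical processes. \emph{The Annals of
Probability}, 34:1143--1216, 2006.

\bibitem{heikkila2019} M.~Heikkil\"a, Y.~Dominicy, and P.~Ilmonen. On
multivariate separating Hill estimator under estimated location and scatter.
\emph{Statistics}, 53:301--320, 2019.

\bibitem{hult2002} H.~Hult and F.~Lindskog. Multivariate extremes, aggregation
and dependence in elliptical distributions. \emph{Advances in Applied
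Probability}, 34:587--608, 2002.

\bibitem{kiefer1970} J.~Kiefer. Deviations between the sample quantile process
and the sample df. In \emph{Nonparametric Techniques in Statistical Inference},
pages 299--319. Cambridge University Press, 1970.

\bibitem{klein2005} T.~Klein and E.~Rio. Concentration around the mean for
maxima of empirical processes. \emph{The Annals of Probability}, 33:1060--1077,
2005.

\bibitem{koltchinskii2000} V.~Koltchinskii and L.~Sakhanenko. Testing for
ellipsoidal symmetry of a multivariate distribution. In \emph{High Dimensional
Probability II}, pages 493--510. Birkh\"auser, Boston, 2000.

\bibitem{koziol1982} J.~A. Koziol. A class of invariant procedures for assessing
multivariate normality. \emph{Biometrika}, 69:423--427, 1982.

\bibitem{pere2024} J.~Pere, P.~Ilmonen, and L.~Viitasaari. On extreme quantile
region estimation under heavy-tailed elliptical distributions. \emph{Journal of
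Multivariate Analysis}, 202:105314, 2024.

\bibitem{pere2025} J.~Pere, P.~Ilmonen, and L.~Viitasaari. Moment
estimator-based extreme quantile estimation with erroneous observations:
Application to elliptical extreme quantile region estimation. arXiv:2502.08510,
2025.

\bibitem{schuster1973} E.~F. Schuster and J.~A. Narvarte. A new nonparametric
estimator of the center of a symmetric distribution. \emph{The Annals of
Statistics}, 1:1096--1104, 1973.

\bibitem{dries1998} L.~van~den Dries. \emph{Tame Topology and O-minimal
Structures}. Cambridge University Press, 1998.

\bibitem{vaart1996} A.~W. van~der Vaart and J.~A. Wellner. \emph{Weak
Convergence and Empirical Processes}. Springer, New York, 1996.

\bibitem{virta2024} J.~Virta, N.~Lietz\'en, L.~Viitasaari, and P.~Ilmonen.
Latent model extreme value index estimation. \emph{Journal of Multivariate
Analysis}, 202:105300, 2024.

\bibitem{wang2026} Q.~Wang and C.~Gao. Instance-optimal adaptive location
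estimation via multiscale mid-summaries. arXiv:2609.20749, 2026.

\end{thebibliography}

\appendix

\section{Proofs of Section \ref{sec:main}}

Until the end of the proof of Theorem~\ref{thm:main}, we assume $d\ge2$ and
condition on $\bm R$. After the change of variables
$x\mapsto\Sigma^{-1/2}(x-\mu)$, we have $\theta_0=(0,I)$. We omit the subscript
$\theta_0$ from $T$, $N$ and $\ell$. The measure $\Lambda(B)=\E\nu(B)$ is
invariant under $\mathrm O(d)$, and $\Lambda(T(r))=N(r)=N_{\bm R}(r)$ is
deterministic.

We start with two lemmas on the weights and on the random fluctuations of $\nu$.

\begin{lemma}\label{lem:w}
The function $w=w_j$ is nondecreasing in both arguments. For $c,k\ge1$ and
$t,t'\ge0$, the following hold.
\begin{enumerate}
\item $w(ct,ck)\le c\,w(t,k)$.
\item $w(t,k)\le\sqrt{2(t\vee1)\ln(ek)}+\ln(ek)$.
\item If $|t-t'|\le c\,w(t,k)$, then $(4c)^{-1}\le w(t',k)/w(t,k)\le4c$.
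\end{enumerate}
\end{lemma}

\begin{proof}
Write $L=\ln(ek)$ and $w(t,k)=\varphi(t)+L$. The function $b_j$ is at least $e$
and is $1$-Lipschitz in $\ln k$. Hence $kb_j(k)$ is increasing and
$b_j(ck)\le cb_j(k)$. Differentiation shows that $\varphi$ is increasing. This
gives monotonicity, and Part 1 follows from $1+\ln c\le c$. Part 2 follows from
$e+kb_j(k)\le(ek)^2$.

Since $\varphi(t)/t$ is decreasing, $\varphi$ is subadditive. Under the
assumption of Part 3, we thus have
\begin{equation*}
|w(t,k)-w(t',k)|\le\varphi(cw(t,k))\le\sqrt{2cLw(t,k)}\le\tfrac12w(t,k)+cL.
\end{equation*}
Both weights are at least $L$, and the claim follows.
\end{proof}

The next lemma is a ratio inequality of the type developed in
\cite{alexander1987,gine2006}. We include the proof because the observations are
not identically distributed given $\bm R$.

\begin{lemma}\label{lem:dev}
For each $j$ there is a random variable $W_j\ge0$, with $\E W_j$ bounded by a
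constant depending only on $d$, such that $D_j(\theta_0)\le W_j$ and
\begin{equation}\label{eq:dev}
|\nu(B)-\Lambda(B)|\le W_j\,w_j(\Lambda(B),\ell(B))
\qquad\text{for all }B\in\cB.
\end{equation}
\end{lemma}

\begin{proof}
Here $C$ denotes constants depending only on $d$. Let $t\le k$ belong to
$\{1,2,4,\ldots\}$. Let $\nu_k$ count only the observations with the $k\wedge n$
largest radii, with ties broken by index, and let $\Lambda_k=\E\nu_k$. Put
\begin{equation*}
Z=Z_{t,k}=\sup\{|\nu_k(B)-\Lambda_k(B)|:B\in\cB,\ \Lambda_k(B)<t\},
\qquad l=\ln(ek/t).
\end{equation*}
The supremum may be restricted to sets defined by polynomials with rational
coefficients, since the indicator of every set in $\cB$ is a pointwise limit of
indicators of such sets.

The VC dimension of $\cB$ is bounded in terms of $d$. Hence, for $0<u\le\sqrt k$,
the indicator vectors induced by $\cB$ on at most $k$ points are covered by
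$(ek/u^2)^C$ Euclidean balls of radius $u$ \cite[Section 2.6]{vaart1996}. The
vectors that occur in $Z$ have norm at most $\sqrt{t+Z}$. Symmetrization,
Dudley's entropy bound \cite[Sections 2.2 and 2.3]{vaart1996} and Jensen's
inequality give
\begin{equation*}
\E Z\le C\,\E\int_0^{\sqrt{(t+Z)\wedge k}}\sqrt{\ln(ek/u^2)}\,\mathrm du
\le C\sqrt{(t+\E Z)\,l}.
\end{equation*}
Thus $\E Z\le C(\sqrt{tl}+l)$.

Now $Z$ is the supremum of countably many sums of independent centered variables
bounded by one, and each sum has variance at most $t$. By
\cite[Theorem 1.1]{klein2005},
$\Prob(Z\ge\E Z+u)\le\exp(-u^2/(2t+4\E Z+3u))$ for $u>0$. Therefore
$Z\le C(\sqrt{t(l+y)}+l+y)$ with probability at least $1-e^{-y}$. For $x\ge1$,
take $y=x+2\ln(kb_j(k)/t)$. Since $1\le l\le\ln(kb_j(k)/t)\le2\ln(ek)$, we obtain
\begin{equation*}
\Prob\left(Z_{t,k}>Cx\,w_j(t,k)\right)
\le e^{-x}\left(\frac{t}{kb_j(k)}\right)^2.
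\end{equation*}
The sum of the right-hand side over all dyadic $t\le k$ is at most $Ce^{-x}$,
uniformly in $j$. Hence $W=1\vee\sup_{t,k}Z_{t,k}/w_j(t,k)$ satisfies
$\E W^2\le C$.

Given $B\in\cB$, choose the smallest dyadic $k\ge\ell(B)$ and the smallest
dyadic $t>\Lambda(B)$. Only the observations with $R_i\ge\inf_B\|x\|$ can belong
to $B$, and there are fewer than $k$ of them. Thus $\nu(B)=\nu_k(B)$,
$\Lambda(B)=\Lambda_k(B)$ and $t\le k$. Also $k\le2\ell(B)$ and
$t\le1\vee2\Lambda(B)$. By Lemma~\ref{lem:w}, inequality \eqref{eq:dev} holds
with $CW$ in place of $W_j$. As $\Lambda$ and $\ell$ are invariant under
$\mathrm O(d)$, Part 3 of Lemma~\ref{lem:w} then gives $D_j(\theta_0)\le CW^2$.
We take $W_j=CW^2$.
\end{proof}

The next three lemmas are deterministic. In them we fix $j$, a number $K\ge2$
and a parameter $\theta=(h,V)$ such that
\begin{equation}\label{eq:K}
W_j\le K\qquad\text{and}\qquad D_j(\theta)\le K.
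\end{equation}
We write $w=w_j$. The notation $u\lesssim v$ means that $u\le K^cv$ for an
exponent $c$ depending only on $d$. We choose orthonormal coordinates in which
$V^{1/2}=\mathrm{diag}(\lambda_1,\ldots,\lambda_d)$ with
$\lambda_1\ge\cdots\ge\lambda_d$, and we put
\begin{equation*}
\kappa=\lambda_1/\lambda_d,\qquad \Phi(r)=\kappa\,(r+2\|h\|).
\end{equation*}
Note that $\lambda_1\cdots\lambda_d=1$. Powers of $\Phi$ denote iterates.

\begin{lemma}\label{lem:level}
Under \eqref{eq:K}, we have $\ell_\theta(B)\lesssim\ell(B)$ and
$\ell(gB)\lesssim\ell(B)$ for all $B\in\cB$ and $g\in G_\theta$.
\end{lemma}

\begin{proof}
For a unit vector $u$ and any vector $v$, define the cone
\begin{equation*}
\Gamma(u,v)=\left\{x:(u^\intercal x)^2\ge\tfrac34\|x\|^2,\
v^\intercal x\ge0\right\}.
\end{equation*}
The space is covered by a number of orthogonal images of this cone that is
bounded in terms of $d$. Write $\bar N=1+N$ and $\bar N_\theta=1+N_\theta$. The
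set $E=T_\theta(r)\cap(h+V^{1/2}\Gamma(u,v))$ belongs to $\cB$, its level is
$k=\ell_\theta(E)=\bar N_\theta(r)$, and boundedly many of its images under
$G_\theta$ cover $T_\theta(r)$. Since $D_j(\theta)\le K$,
\begin{equation*}
k\lesssim\nu(E)+w(\nu(E),k)\lesssim\nu(E)+\sqrt k,
\qquad\text{and so}\qquad \bar N_\theta(r)\lesssim1+\nu(E).
\end{equation*}
The same holds for $\theta_0$, because $D_j(\theta_0)\le K$. We apply this
observation to three cones.

If $x\in\Gamma(e_d,-V^{-1}h)$, then the inequality between arithmetic and
geometric means gives
\begin{equation*}
\|x-h\|_V^2\ge\|x\|_V^2
\ge\left(\tfrac34\lambda_d^{-2}+\tfrac14\lambda_1^{-2}\right)\|x\|^2
\ge\kappa^{3/2}\lambda_1^{-2}\|x\|^2.
\end{equation*}
If $x\in\Gamma(h/\|h\|,-h)$, then
$\|x-h\|_V\ge\|x-h\|/\lambda_1\ge(\|x\|+\|h\|/2)/\lambda_1$. For $h=0$ this
holds for all $x$. Finally, if $x=h+V^{1/2}y$ with $y\in\Gamma(e_1,V^{1/2}h)$,
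then $\|x\|\ge\|V^{1/2}y\|\ge\lambda_1\kappa^{-1/4}\|y\|$. Consequently, for all
$r\ge0$,
\begin{equation}\label{eq:cones}
\bar N(r)\lesssim\bar N_\theta\left(\frac{\kappa^{3/4}r}{\lambda_1}\right),\quad
\bar N(r)\lesssim\bar N_\theta\left(\frac{r+\|h\|/2}{\lambda_1}\right),\quad
\bar N_\theta(r)\lesssim\bar N\left(\frac{\lambda_1r}{\kappa^{1/4}}\right).
\end{equation}
The first and third bounds give $\bar N(r)\lesssim\bar N(\kappa^{1/2}r)$.
Together with the second and third, this gives
$\bar N(r)\lesssim\bar N(\kappa^{-1/4}(r+\|h\|/2))\lesssim\bar N(r+\|h\|/2)$.
Iterating, we get
\begin{equation}\label{eq:doubling}
\bar N(r)\lesssim\bar N(\Phi(r)),\qquad r\ge0.
\end{equation}

By \eqref{eq:cones} and \eqref{eq:doubling}, we have
$\bar N_\theta(r)\lesssim\bar N(\lambda_1r+\|h\|)$. The first claim follows,
since $\|x\|\le\lambda_1\|x-h\|_V+\|h\|$. For $g\in G_\theta$, we have
$\|x\|\le\|h\|+\kappa\|gx-h\|\le\Phi(\|gx\|)$. The second claim now follows from
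\eqref{eq:doubling} with $r=\inf_B\|gx\|$.
\end{proof}

We call an affine map \emph{short} if it is a product of elements of
$\mathrm O(d)\cup G_\theta$ in which the number of factors is bounded in terms
of $d$ alone. Let $\tau_v$ be the translation by $v$. For $1\le i<d$, let
$H_i(t)$ be the linear map that multiplies $x_i$ by $t$, divides $x_{i+1}$ by
$t$, and fixes the other coordinates.

\begin{lemma}\label{lem:short}
The maps $\tau_h$ and $H_i(t)$, $1\le t\le\kappa^d$, are short. Under
\eqref{eq:K}, every short map $g$ satisfies
\begin{equation}\label{eq:inv}
|\Lambda(gB)-\Lambda(B)|+|\nu(gB)-\Lambda(B)|\lesssim w(\Lambda(B),k)
\qquad\text{for }B\in\cB,\ k\ge\ell(B).
\end{equation}
\end{lemma}

\begin{proof}
The map $x\mapsto2h-x$ belongs to $G_\theta$, and its product with $-I$ is
$\tau_{2h}$. By orthogonal conjugation, $\tau_v$ is short whenever
$\|v\|=2\|h\|$. Since $d\ge2$, the vector $h$ is a sum of two such vectors.
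Hence $\tau_h$ is short.

Conjugation by $\tau_h$ now shows that $V^{1/2}OV^{-1/2}$ is short for all
$O\in\mathrm O(d)$. If $P$ exchanges the first and the last coordinate, then
\begin{equation*}
V^{1/2}PV^{-1/2}P=\mathrm{diag}(\kappa,1,\ldots,1,\kappa^{-1}).
\end{equation*}
After a permutation of coordinates, we see that $H_i(\kappa)$ is short. Let
$O_\phi$ be the rotation by $\phi$ in the plane of the coordinates $i$ and
$i+1$. The map $H_i(\kappa)O_\phi H_i(\kappa)$ acts in this plane with
determinant one. Its largest singular value is continuous in $\phi$, and equals
$\kappa^2$ at $\phi=0$ and $1$ at $\phi=\pi/2$. By the singular value
decomposition, $H_i(t)$ is short for $1\le t\le\kappa^2$. The range
$t\le\kappa^d$ follows from $H_i(t)=H_i(t^{1/d})^d$.

For \eqref{eq:inv}, first let $g\in G_\theta$, and consider the four numbers
$\Lambda(B)$, $\nu(B)$, $\nu(gB)$, $\Lambda(gB)$. By \eqref{eq:dev},
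\eqref{eq:K}, Lemma~\ref{lem:level} and Part 1 of Lemma~\ref{lem:w}, consecutive
numbers in this list differ by $\lesssim w(t,k)$, where $t$ is one of the two.
By Part 3 of Lemma~\ref{lem:w}, the four values of $w(\cdot,k)$ are comparable.
Thus \eqref{eq:inv} holds, and also $\ell(gB)\lesssim k$ and
$w(\Lambda(gB),k)\lesssim w(\Lambda(B),k)$. These three statements hold for
$g\in\mathrm O(d)$ as well, since then $\Lambda$ and $\ell$ are unchanged.
Induction on the number of factors completes the proof.
\end{proof}

We shall truncate counts by means of the following observation. Suppose that
$u,v\ge0$ and that $|u-v|\lesssim\psi(k)$ for all $k\ge1+v$, where
$\psi(k)\lesssim k^{2/3}$. Then
\begin{equation}\label{eq:trunc}
|u\wedge k-v\wedge k|\lesssim1+\psi(3k)\qquad\text{for all }k\ge1.
\end{equation}
This is immediate if $v\le2k$. If $v>2k$ and $u\ge v/2$, the left-hand side is
zero. If $v>2k$ and $u<v/2$, then $v\lesssim v^{2/3}$, and so $k\lesssim1$.

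\begin{lemma}\label{lem:key}
Assume \eqref{eq:K} and let $r>0$.
\begin{enumerate}
\item For all $k\ge1$, we have
$N(r)\wedge k-N(\Phi(r))\wedge k\lesssim\sqrt{k\ln b_j(k)}$.
\item With $L=\ln(e(1+N(r)))$ and $\xi=N(r)-N(\Phi^d(r))$, we have
\begin{equation*}
\nu(T_\theta(r)\,\triangle\,T(r))\lesssim\xi+L
\qquad\text{and}\qquad
|N_\theta(r)-N(r)|\lesssim\sqrt{\xi L}+L.
\end{equation*}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f$ be $\tau_h$ or $H_i(t)$ with $1\le t\le\kappa^d$. In the first case put
$f^*=f\circ(-I)$. In the second case put $f^*=fP_i$, where $P_i$ exchanges the
coordinates $i$ and $i+1$. Then $f^*$ is a short involution and
$f^*T(r)=fT(r)$. It therefore exchanges $T(r)$ and $fT(r)$, so that
\begin{equation}\label{eq:swap}
fT(r)\setminus T(r)=f^*B_f(r),
\qquad\text{where } B_f(r)=T(r)\setminus fT(r)\in\cB.
\end{equation}

\emph{Part 1.} Let first $k\ge1+N(r)$. Define $E=T(r)\cap\{h^\intercal x\ge0\}$
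if $f=\tau_h$, and $E=T(r)\cap\{x_i^2\ge x_{i+1}^2\}$ if $f=H_i(t)$. The map $f$
sends the cone in this definition into itself and does not decrease norms on it.
Hence $fE\subset E$. Every $x\in B_f(r)$ satisfies $\|f^{-1}x\|<\|x\|$. This
implies $h^\intercal x>0$ in the first case and
$(1-t^{-2})x_i^2>(t^2-1)x_{i+1}^2$ in the second, so $x$ belongs to the cone.
Thus $B_f(r)\subset E\setminus fE$. By \eqref{eq:inv},
\begin{equation*}
\Lambda(B_f(r))\le\Lambda(E)-\Lambda(fE)\lesssim w(k,k).
\end{equation*}
By \eqref{eq:swap} and another application of \eqref{eq:inv}, the same bound
holds for $fT(r)\setminus T(r)$. As $N$ is nonincreasing, we conclude that
\begin{equation}\label{eq:lune}
\Lambda(fT(r')\setminus T(r'))\lesssim w(k,k)\lesssim\sqrt{k\ln b_j(k)}
\qquad\text{for all }r'\ge r.
\end{equation}

Take $f=\tau_h$ and $r'=r+\|h\|/2$, assuming $h\ne0$. The set in \eqref{eq:lune}
then contains the part of the shell $\{r\le\|x\|<r'\}$ that lies in
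$\Gamma(h/\|h\|,-h)$. Next take $f=H_1(\kappa)$ and $r'=\kappa^{1/2}r$. The set
then contains the part of the shell that lies in $\Gamma(e_2,0)$, because on
this cone
\begin{equation*}
\|f^{-1}x\|^2\ge\left(\tfrac34\kappa^2+\tfrac14\kappa^{-2}\right)\|x\|^2
\ge\kappa\|x\|^2.
\end{equation*}
By the orthogonal invariance of $\Lambda$, each cone carries a fraction of the
mass of the shell that is bounded below in terms of $d$. In both cases,
therefore, $N(r)-N(r')\lesssim\sqrt{k\ln b_j(k)}$. Four steps of the first kind
and two of the second lead from $r$ to $\Phi(r)$. This proves the claim for
$k\ge1+N(r)$, and \eqref{eq:trunc} extends it to all $k\ge1$.

\emph{Part 2.} Let $f_0=\tau_h$ and $f_i=H_i(\lambda_1\cdots\lambda_i)$ for
$1\le i<d$. The $\lambda_i$ are nonincreasing and have product one. Hence
$1\le\lambda_1\cdots\lambda_i\le\kappa^d$ and $f_1\cdots f_{d-1}=V^{1/2}$. The
maps $g_0=I$ and $g_i=f_0\cdots f_{i-1}$, $1\le i\le d$, are short, and
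$g_dT(r)=T_\theta(r)$. Write $B_i=B_{f_i}(r)$. By \eqref{eq:swap}, the step from
$g_iT(r)$ to $g_{i+1}T(r)$ removes the set $g_iB_i$ and adds the set
$g_if_i^*B_i$. Therefore
\begin{align*}
N_\theta(r)-N(r)&=\sum_{i=0}^{d-1}\big(\nu(g_if_i^*B_i)-\nu(g_iB_i)\big),\\
\nu(T_\theta(r)\,\triangle\,T(r))
&\le\sum_{i=0}^{d-1}\big(\nu(g_if_i^*B_i)+\nu(g_iB_i)\big).
\end{align*}
Since $B_i\subset\{r\le\|x\|<\Phi^d(r)\}$, we have $\Lambda(B_i)\le\xi$ and
$\ell(B_i)\le1+N(r)$. By \eqref{eq:inv}, both counts in the $i$th summand differ
from the same number $\Lambda(B_i)$ by
$\lesssim w(\xi,1+N(r))\lesssim\sqrt{\xi L}+L$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In this proof, $C$, $K_1$, $K_2$ and $K_3$ denote constants that depend only on
$d$ and $\varepsilon$, and $K_1\ge2$.

\emph{Step 1: the first-stage estimator.} By Lemma~\ref{lem:dev}, we can choose
$K_1$ such that $\Omega_1=\{W_0\le K_1\}$ has probability at least
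$1-\varepsilon/2$. On $\Omega_1$ we have
$D_0(\tilde\theta)\le D_0(\theta_0)\le K_1$. We apply Lemma~\ref{lem:key} with
$j=0$ and $\theta=\tilde\theta$. For $k\ge1+N(r)$, Part 1 gives
$\xi\le C\sqrt{k\ln(ek)}$, and then Part 2 gives
$|N_{\tilde\theta}(r)-N(r)|\le Ck^{3/10}$. By \eqref{eq:trunc}, we have
$\Delta_k(\tilde{\bm R},\bm R)\le Ck^{3/10}$ for all $k\ge1$. Hence, on
$\Omega_1$,
\begin{equation}\label{eq:pilot}
\left|s_j^{(\iota)}(\delta;\tilde{\bm R})-s_j^{(\iota)}(\delta;\bm R)\right|
\le2^{1-j/2}\Delta_{2^j}(\tilde{\bm R},\bm R)\le\eta_j:=C2^{-j/5}
\end{equation}
for all $j$, $\iota$ and $\delta$. Note that $|\eta|_1$ is bounded independently
of $n$.

\emph{Step 2: a deterministic bound for the weights.} Fix $m$ and $\iota$, and
abbreviate $z(\delta)=z^{m,\iota}(\delta;\bm R)$ and
$\tilde z(\delta)=z^{m,\iota}(\delta;\tilde{\bm R})$. Let $\delta^*$ be the
smallest $\delta\ge0$ with $|z(\delta)|_1\ge1+|\eta|_1$, or $\infty$ if there is
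none. Let $z^-$ be the coordinatewise supremum of $z(\delta)$ over
$\delta<\delta^*$, and let $z^+=z(\delta^*)/|z(\delta^*)|_1$. We set $z^-=0$ if
$\delta^*=0$, and $z^+=0$ if $\delta^*=\infty$. These vectors are deterministic,
and $|z^-|_1\le1+|\eta|_1$ by monotonicity.

On $\Omega_1$, inequality \eqref{eq:pilot} gives $\delta_{m,\iota}\le\delta^*$.
If $\delta_{m,\iota}<\delta^*$, then
$\pi^{m,\iota}\le\tilde z(\delta_{m,\iota})\le z^-+\eta$ coordinatewise. If
$\delta_{m,\iota}=\delta^*<\infty$, then $|\tilde z(\delta^*)|_1\ge1$ implies
$|z(\delta^*)|_1\le(1+|\eta|_1)|\tilde z(\delta^*)|_1$, and so
$\pi^{m,\iota}\le(1+|\eta|_1)z^++\eta$. Thus, in all cases,
\begin{equation*}
\pi^{m,\iota}\le\bar\pi^{m,\iota}:=z^-+(1+|\eta|_1)z^++\eta
\quad\text{on }\Omega_1,\qquad |\bar\pi^{m,\iota}|_1\le2+3|\eta|_1.
\end{equation*}
The vectors $\bar\pi^{m,\iota}$ are deterministic. By Lemma~\ref{lem:dev} and
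Markov's inequality, we can choose $K_2$ such that
\begin{equation*}
\Omega_2=\Big\{\sum_{m,\iota,j}m^{-2}\bar\pi_j^{m,\iota}W_j\le K_2\Big\}
\end{equation*}
has probability at least $1-\varepsilon/2$. From now on we work on
$\Omega_1\cap\Omega_2$. Comparing the values of \eqref{eq:criterion} at
$\hat\theta$ and $\theta_0$, we obtain, with $K_3=K_1+2K_2$,
\begin{equation}\label{eq:budget}
D_0(\hat\theta)\le K_3,\qquad
\sum_j\pi_j^{m,\iota}\big(W_j+D_j(\hat\theta)\big)\le K_3m^2
\quad\text{for all }m,\iota.
\end{equation}

\emph{Step 3: shell counts at all levels.} Let $h$, $\kappa$ and $\Phi$ now
refer to $\hat\theta$, and put $\zeta_1=\|h\|$ and $\zeta_2=\kappa-1$. Suppose
that $\delta_{m,\iota}<\zeta_\iota$. Then $\pi^{m,\iota}$ is a probability
vector. By \eqref{eq:budget}, there is an index $j$ with $\pi_j^{m,\iota}>0$ for
which \eqref{eq:K} holds with $\theta=\hat\theta$ and $K=K_3m^2$. On the one
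hand, $\pi_j^{m,\iota}>0$ and \eqref{eq:pilot} give
\begin{equation*}
s_j^{(\iota)}(\delta_{m,\iota};\bm R)>2^m-\eta_0.
\end{equation*}
On the other hand, each interval in the definition of this quantity is contained
in $[r,\Phi(r))$, where $r$ is its left endpoint. Since $b_j(2^j)=e$, Part 1 of
Lemma~\ref{lem:key} with $k=2^j$ gives
\begin{equation*}
s_j^{(\iota)}(\delta_{m,\iota};\bm R)\le(K_3m^2)^c,
\end{equation*}
where $c$ depends only on $d$. Fix $m=m(d,\varepsilon)$ so large that these two
inequalities are incompatible. Then $\delta_{m,\iota}\ge\zeta_\iota$ for both
values of $\iota$. By the definition of $\delta_{m,\iota}$ and by
\eqref{eq:pilot},
\begin{equation*}
s_j^{(\iota)}(\delta;\bm R)\le2^m+1+\eta_0\le C
\qquad\text{for all $j$ and all }0\le\delta<\zeta_\iota.
\end{equation*}
Given $k\ge1$, take the smallest $j$ with $2^j\ge k\wedge n$, and let
$\delta\uparrow\zeta_\iota$. We find that every interval $[r,r+\|h\|)$ or
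$[r,\kappa r)$ contains at most $C\sqrt k$ of the $2^j\wedge n$ largest radii.
This is trivial when $\zeta_\iota=0$. Three such intervals cover $[r,\Phi(r))$,
and so
\begin{equation}\label{eq:shell}
N(r)\wedge k-N(\Phi(r))\wedge k\le C\sqrt k
\qquad\text{for all }r>0,\ k\ge1.
\end{equation}

\emph{Step 4: conclusion.} Apply Part 2 of Lemma~\ref{lem:key} with $j=0$,
$\theta=\hat\theta$ and $K=K_3$. By \eqref{eq:shell}, we have
$\xi\le C\sqrt{1+N(r)}$. This proves Part 2 of the theorem, and Part 1 follows
from \eqref{eq:trunc}.

For Part 3, let $r=R_{n-2k,n}$, so that $N(r)\wedge2k=2k$. By \eqref{eq:shell},
each application of $\Phi$ lowers this truncated count by at most $C\sqrt k$.
With $i=\lfloor\sqrt k/(2C)\rfloor$, we get $N(\Phi^i(r))>k$, that is,
$\Phi^i(r)\le R_{n-k,n}$. Also $\Phi^i(r)\ge r+i((\kappa-1)r+\|h\|)$. If
$k\ge4C^2$, then $i\ge\sqrt k/(4C)$, and Part 3 follows after enlarging $C$.
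\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use Le Cam's two-point method. Constants depend only on $d$, and limits as
$k\to\infty$ are uniform in $n\ge k$. Let $\alpha=k/(4n)$ and
$\omega=\sqrt{k/n}$. Consider the density $f=(1-\alpha)f_1+\alpha f_2$, where
the probability densities $f_1$ and $f_2$ are given by
\begin{equation*}
f_1(x)\propto(1-\|x\|)_+^2,\qquad
f_2(x)\propto\left(1-\big|\|x\|-4\big|/\omega\right)_+^2.
\end{equation*}
Their supports are disjoint, and the normalizing factor of $f_2$ is of order
$1/\omega$. Thus $\sqrt f$ is Lipschitz and
$\int\|\nabla\sqrt f\|^2\le C(1+\alpha/\omega^2)\le C$. It follows that
\begin{equation}\label{eq:hell}
\int\left(\sqrt{f(x-h)}-\sqrt{f(x)}\right)^2\mathrm dx\le C\|h\|^2.
\end{equation}
Moreover, $f\ge c\alpha/\omega$ on the shell $\{4\le\|x\|\le4+\omega/2\}$.

Take $\|h\|=\beta/\sqrt n$ for a small constant $\beta\in(0,1)$. We construct two
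models with $\Sigma=I$, with centers $0$ and $h$, whose squared Hellinger
distance per observation is at most $C\|h\|^2$. For small $\beta$, the laws
$\Prob_0$ and $\Prob_1$ of the sample are then within $1/4$ in total variation.
The generating variates in the two models are $R_i^0=\|X_i\|$ and
$R_i^1=\|X_i-h\|$. By the triangle inequality,
\begin{equation*}
\Prob_0\big(\Delta_k(\check{\bm R},\bm R^0)\ge t/2\big)
+\Prob_1\big(\Delta_k(\check{\bm R},\bm R^1)\ge t/2\big)
\ge\Prob_0\big(\Delta_k(\bm R^0,\bm R^1)\ge t\big)-\tfrac14.
\end{equation*}
It suffices to show that the last probability tends to one for some $t$ of the
asserted order. In both constructions, the expected number of observations
outside the unit ball under $\Prob_0$ is at most $3k/4$. Hence, with probability
tending to one, the truncation at $k$ in $\Delta_k(\bm R^0,\bm R^1)$ has no
effect for $r\ge2$.

\emph{The case $d\ge2$.} Use the densities $f$ and $f(\cdot-h)$. For
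$1\le l\le\lfloor\sqrt k/(8\beta)\rfloor$, let $r_l=4+3l\|h\|$ and
\begin{equation*}
E_l=\{x:\|x\|\ge r_l\}\,\triangle\,\{x:\|x-h\|\ge r_l\}.
\end{equation*}
These sets are disjoint and lie in the above shell. Integration along lines
parallel to $h$ shows that each has volume at least $c\|h\|$. Thus
$\E_0\nu(E_l)\ge cn\alpha\|h\|/\omega=c\beta\sqrt k/4$. By Chernoff's bound,
there is $c_1>0$ such that, with probability tending to one, all the counts
$m_l=\nu(E_l)$ are at least $c_1\sqrt k$.

Condition on which observations fall in which $E_l$. The differences
$N_{\bm R^0}(r_l)-N_{\bm R^1}(r_l)$ are then independent, and the $l$th is a sum
of $m_l$ i.i.d.\ signs. A sum of $m$ symmetric signs is at least $t$ with
probability at least $c\exp(-Ct^2/m)$ for $0\le t\le m/4$, by the standard lower
bound for binomial tails. By stochastic ordering, the same bound holds for the
absolute value of a sum of i.i.d.\ biased signs. Take
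$t=c_2k^{1/4}\sqrt{\ln(ek)}$ with $c_2$ small. For large $k$, each difference
has absolute value at least $t$ with conditional probability at least
$ck^{-1/4}$. There are of the order of $\sqrt k$ differences, so one of them
does with probability tending to one.

\emph{The case $d=1$.} Let $h>0$, and let $\chi$ be the indicator of the set of
points within $h/2$ of $2h\mathbb Z$. This function is symmetric about both $0$
and $h$. Use the densities proportional to $f\chi$ and $f(\cdot-h)\chi$, which
are symmetric about $0$ and $h$, respectively. Since $\chi(x)+\chi(x+h)=1$ almost
everywhere, the integrals of these two functions add up to one. By
\eqref{eq:hell} they differ by at most $Ch$, so both are at least $1/3$ for small
$\beta$. Hence \eqref{eq:hell} also holds for the two normalized densities, with
a larger constant.

Choose $r\in[4,4+2h]$ with $r+h/2\in2h\mathbb Z$. Then $\chi=1$ on $[r,r+h]$ and
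$\chi=0$ on $(-r,-r+h)$. Therefore
$N_{\bm R^0}(r)-N_{\bm R^1}(r)=\nu([r,r+h))$ almost surely. For large $k$, this
is a binomial variable with mean at least $c\beta\sqrt k$, and it exceeds half
of its mean with probability tending to one.
\end{proof}

\section{Proofs of Section \ref{sec:evt}}

\begin{proof}[Proof of Theorem~\ref{thm:evt}]
We again take $\theta_0=(0,I)$ and write $h=\hat\mu$. Put $a_n=a(n/k)$,
$U_n=U(n/k)$ and $s_n=a_n/U_n$. We may assume that $R_i=U(Z_i)$ with i.i.d.\
standard Pareto variables $Z_i$. We use the following standard facts from
\cite[Lemma 1.2.9, Corollary 2.2.2 and Lemma 3.5.1]{dehaan2006}:
\begin{gather}
s_n\to\gamma_+,\qquad \frac{R_{n-k,n}}{U_n}\toP1,\qquad
\frac{R_{n-2k,n}}{U_n}\toP2^{-\gamma_+},\qquad
R_{n-k,n}-R_{n-2k,n}=\OP(a_n),\nonumber\\
\frac{M^{(1)}(\bm R)}{s_n}\toP\frac1{1-\gamma_-},\qquad
\frac{M^{(2)}(\bm R)}{s_n^2}\toP\frac{2}{(1-\gamma_-)(1-2\gamma_-)}.
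\label{eq:moments}
\end{gather}
Part 3 of Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:param}
\|h\|+(\kappa-1)U_n=\OP(a_n/\sqrt k).
\end{equation}
Let $y_j=\ln R_{n-j,n}$ and $\epsilon_j=\ln\hat R_{n-j,n}-y_j$. The inequalities
\begin{equation}\label{eq:sandwich}
(\|x\|-\|h\|)/\kappa\le\|x-\hat\mu\|_{\hat\Sigma}\le\kappa(\|x\|+\|h\|)
\end{equation}
have bounds that increase in $\|x\|$, so they carry over to order statistics.
Hence
\begin{equation}\label{eq:maxeps}
\max_{0\le j\le k}|\epsilon_j|=\OP(s_n/\sqrt k).
\end{equation}

Let $m=\lceil k^{1/3}\rceil$. By Part 1 of Theorem~\ref{thm:main}, we have
$\Delta_{2k}(\hat{\bm R},\bm R)\le m$ with probability tending to one. On this
event, \eqref{eq:interlace} gives $|\epsilon_j|\le y_{j-m}-y_{j+m}$ for
$m\le j\le k$. Each spacing occurs at most $2m$ times in the sum of these
bounds, and so
\begin{equation*}
\sum_{j=m}^k|\epsilon_j|\le2m\,(y_0-y_{2k}).
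\end{equation*}
The function $\ln U$ is of extended regular variation with index
$\gamma_-\le0$ and scale function $a/U$. Since $kZ_{n,n}/n=\OP(k)$, the uniform
inequality in \cite[Theorem B.2.18]{dehaan2006} gives
$y_0-y_{2k}=\OP(s_nk^{1/12})$. Together with \eqref{eq:maxeps}, this yields
$\sum_{j=0}^k|\epsilon_j|=\OP(s_nk^{5/12})$ and
\begin{equation}\label{eq:l2}
\sum_{j=0}^k\epsilon_j^2\le\max_{0\le j\le k}|\epsilon_j|\sum_{j=0}^k|\epsilon_j|
=\OP(s_n^2k^{-1/12}).
\end{equation}

Next consider the threshold. Both $kZ_{n-k+m,n}/n$ and $kZ_{n-k-m,n}/n$ tend to
one in probability. By R\'enyi's representation, the logarithm of their ratio is
$\OP(m/k)$. The local uniformity of \eqref{eq:2erv} and \ref{A2} give
\begin{equation*}
\frac{R_{n-k+m,n}-R_{n-k-m,n}}{a_n}=\OP(m/k)+\oP(|A(n/k)|)=\oP(k^{-1/2}).
\end{equation*}
Therefore $\epsilon_k=\oP(s_n/\sqrt k)$, which proves the statement about the
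third coordinate in \eqref{eq:equiv}. By Minkowski's inequality and
\eqref{eq:l2}, for $l\in\{1,2\}$,
\begin{equation*}
\left|M^{(l)}(\hat{\bm R})^{1/l}-M^{(l)}(\bm R)^{1/l}\right|
\le\Big(\frac1k\sum_{j=0}^{k-1}\epsilon_j^2\Big)^{1/2}+|\epsilon_k|
=\oP(s_n/\sqrt k).
\end{equation*}
The estimator $\hat\gamma_-$ is a function of
$(M^{(1)}/s_n,\sqrt{M^{(2)}}/s_n)$ that is smooth near the limit given by
\eqref{eq:moments}. It therefore changes by $\oP(k^{-1/2})$ when $\bm R$ is
replaced by $\hat{\bm R}$. Since $s_n$ is bounded, so does $\hat\gamma_M$.
Finally,
\begin{equation*}
\frac{\hat\sigma_M(\bm Y)}{a_n}
=\frac{Y_{n-k,n}}{U_n}\cdot\frac{M^{(1)}(\bm Y)}{s_n}\cdot
\big(1-\hat\gamma_-(\bm Y)\big).
\end{equation*}
Each factor is $\OP(1)$ at $\bm Y=\bm R$ and changes by $\oP(k^{-1/2})$. This
proves \eqref{eq:equiv}.

Now assume \ref{A3} and \ref{A4}. As $t\to\infty$, the function $q_\gamma(t)$ is
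asymptotic to $t^\gamma(\ln t)/\gamma$, $(\ln t)^2/2$ or $\gamma^{-2}$,
according as $\gamma$ is positive, zero or negative. Hence
\begin{equation}\label{eq:q}
1+\frac{d_n^\gamma-1}{\gamma}=O(q_\gamma(d_n)),\qquad
\frac{\ln d_n}{\sqrt k}=O(v_n)=o(1).
\end{equation}
The function $\gamma'\mapsto\int_1^{d_n}s^{\gamma'-1}\,\mathrm ds$ has derivative
$q_{\gamma'}(d_n)$. Both the function and its derivative are at most
$d_n^{|\gamma'-\gamma|}$ times their values at $\gamma$. By \ref{A4},
\eqref{eq:equiv} and \eqref{eq:q}, both are thus $\OP(q_\gamma(d_n))$, uniformly
for $\gamma'$ between $\hat\gamma_M(\bm R)$ and $\hat\gamma_M(\hat{\bm R})$. The
mean value theorem and \eqref{eq:equiv} give the first statement in
\eqref{eq:region}.

For the second statement, write $r_p=U(1/p)$. By \eqref{eq:sandwich}, every
$x\in\hat Q_p\triangle Q_p$ satisfies
\begin{equation*}
\big|\|x\|-r_p\big|\le
\zeta_n:=\kappa|\hat x_p(\hat{\bm R})-r_p|+(\kappa-1)r_p+\|h\|.
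\end{equation*}
Since $\rho<0$, we have $r_p-U_n\sim a_n(d_n^\gamma-1)/\gamma$ by
\cite[Lemma 4.3.5]{dehaan2006}, and so $r_p/U_n=O(q_\gamma(d_n))$. We also have
$a(1/p)\sim a_nd_n^\gamma$. Now \eqref{eq:param}, \ref{A4} and the first
statement in \eqref{eq:region} give
\begin{equation*}
\zeta_n=\OP\big(a_nq_\gamma(d_n)/\sqrt k\big)=\OP\big(a(1/p)\,v_n\big).
\end{equation*}
Furthermore, $A(1/p)=O(|A(n/k)|)=O(v_n)$. We apply \eqref{eq:2erv} at $t=1/p$.
For every $\varepsilon>0$, it provides a constant $C$ such that, for large $n$
and with probability at least $1-\varepsilon$,
\begin{equation*}
U\left(\frac{1-Cv_n}{p}\right)<r_p-\zeta_n\le r_p+\zeta_n
<U\left(\frac{1+Cv_n}{p}\right).
\end{equation*}
For $1<t_1<t_2$ we have $\Prob(U(t_1)<\|X\|<U(t_2))\le1/t_1-1/t_2$. Hence
$\Prob(X\in\hat Q_p\triangle Q_p)=\OP(pv_n)$, as claimed.
\end{proof}

\end{document}
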